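# A SHORT PROOF OF THE INITIAL-PHASE BOUNDS FOR GMRES ON A CONVECTION-DIFFUSION MODEL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liesen and Strakoš [*SIAM J. Sci. Comput.*, 26 (2005), pp. 1989–2009] explained the slow initial convergence of GMRES for an SUPG discretized convection-diffusion problem with a constant vertical wind. Their bounds for tridiagonal Toeplitz blocks are obtained from formulas involving generalized inverses. We prove these bounds directly, using a change of polynomial variable, the Cauchy–Schwarz inequality, and the triangle inequality. The bounds need no nontermination assumption, and the formulas follow in a few more lines. For the two families of boundary conditions in their paper we also give lower bounds in closed form. These assume the standard tuning parameter, at least 15 inner nodes per side, and a mesh Peclet number of at least 2.

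**Key words.** convection-diffusion problem, SUPG discretization, GMRES, tridiagonal Toeplitz matrices, residual bounds

**AMS subject classifications.** 65F10, 65N22, 65N30

## 1. Introduction

With the initial guess $x_0=0$, the GMRES method [14] for $Ax=b$ produces residuals satisfying

$$\|r_n\|=\min_{p\in\pi_n}\|p(A)b\|,\tag{1.1}$$

where $\pi_n$ consists of the polynomials $p$ with $\deg p\le n$ and $p(0)=1$. For streamline upwind Petrov–Galerkin (SUPG) discretizations of convection-dominated problems, these norms often decrease slowly at first [5, 6]. Ernst [5] conjectured that the delay is the time needed to carry boundary information across the domain.

Liesen and Strakoš [12] analyzed this behavior for a model problem on an $N$ by $N$ grid. They split the system into $N$ tridiagonal Toeplitz systems and related the length $N-l$ of the slow phase to the position $l$ of the first significant entry of the right-hand sides. No statement in [12] is labeled a theorem. We take as its main result the identities and bounds [12, (3.7), (3.17), (3.18), (3.21)–(3.23)] on which this explanation rests. Theorem 3.1 below contains all of them.

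The results for the blocks are quoted in [12] from Theorems 2.1, 3.2, and 3.3 of the companion paper [11], which continues work of Ipsen [8] and of Eiermann and Ernst on Jordan blocks. Related least squares identities appear in [10]. As summarized in [12, section 3.3], the earlier route first expresses the residual norm through the generalized inverse of a Krylov matrix, assuming that GMRES has not terminated. It then factors and estimates that inverse. Later work on tridiagonal Toeplitz systems uses Chebyshev polynomials [9] or a parameterization of the attainable convergence curves [3], and has different aims. We know of no later simplification of the argument in [11, 12].

Our proof estimates the minimum (1.1) itself. In a shifted variable, the condition $p(0)=1$ is one linear equation for the coefficients of $p$. The Cauchy–Schwarz inequality bounds the length of the coefficient vector from below, and all the bounds follow. Thus no residual formula, rank condition, or estimate of a generalized inverse is needed for them.

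The ingredients are classical. Minimization under the constraint $p(0)=1$ underlies the connection between GMRES and orthogonal polynomials; see, e.g., [2, section 2.3]. Comparing a residual with its coordinate vector in a nonorthogonal basis is familiar from the analysis of QMR [7]. The block reduction is the one used in [4, 12], and the splitting into a Jordan block and a perturbation is from [11].

Section 2 describes the model problem. Section 3.1 contains the whole proof of the main result. Sections 3.2 and 3.3 apply it to the examples of [12], where the bounds were evaluated numerically. We obtain bounds in closed form for the standard tuning parameter, $N\ge15$, and mesh Peclet numbers $P_h\ge2$. Section 4 concludes.

Arithmetic is exact, $x_0=0$, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\sigma_{\min}(G)=\min_{\|c\|=1}\|Gc\|$, and $G^+$ for the Moore–Penrose inverse.

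## 2. Specification of the model problem

Consider $-\nu\Delta u+\partial u/\partial\eta_2=0$ on the unit square, with Dirichlet data. It is discretized by the SUPG method with bilinear elements, mesh size $h=(N+1)^{-1}$, and tuning parameter $\delta>0$. We assume $P_h\equiv h/(2\nu)>1$. The standard tuning parameter is $\delta_*=(1-1/P_h)/2$.

### 2.1. The discretized operator

Let $S=[0,e_1,\dots,e_{N-1}]$ be the upward shift of order $N$. With the unknowns ordered along vertical lines, the system matrix is [12, (2.10)]

$$A=\nu K\otimes M+M\otimes\big((\nu+\delta h)K+C\big),\tag{2.1}$$

where

$$M=\tfrac h6(4I+S+S^T),\qquad K=\tfrac1h(2I-S-S^T),\qquad C=\tfrac12(S-S^T).$$

The vectors $u_j=\sqrt{2h}\,[\sin(jh\pi),\dots,\sin(Njh\pi)]^T$, $j=1,\dots,N$, are orthonormal eigenvectors of $S+S^T$, with eigenvalues $\omega_j=2\cos(jh\pi)$. Hence the orthogonal matrix $[u_1,\dots,u_N]\otimes I$ transforms $A$ into a block-diagonal matrix with blocks

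$$T_j=\tfrac\nu h(2-\omega_j)M+\tfrac h6(4+\omega_j)\big((\nu+\delta h)K+C\big)\equiv\gamma_jS^T+\lambda_jI+\mu_jS.\tag{2.2}$$

Since $|\omega_j|<2$ and $h/2>\nu$,

$$6\gamma_j=\nu(2-\omega_j)-(4+\omega_j)(\nu+\delta h+h/2)<4\nu-4\nu=0.$$

We may therefore write

$$T_j=\gamma_j(\tau_jI+W_j),\qquad W_j=S^T+\zeta_jS,\qquad \tau_j=\lambda_j/\gamma_j,\quad\zeta_j=\mu_j/\gamma_j.\tag{2.3}$$

### 2.2. The right-hand sides

Let $B$ be the $N$ by $N$ matrix whose columns are the consecutive segments of $b$. The transformed right-hand side has the blocks $\hat b^{(j)}=Bu_j$, so every polynomial $p$ satisfies

$$\|p(A)b\|^2=\sum_{j=1}^N\|p(T_j)\hat b^{(j)}\|^2.\tag{2.4}$$

In section 3.1 the vector $b$ is arbitrary, so any source term and boundary data are allowed. The two examples below, taken from [12], are needed only in section 3.3. In both we take $\delta=\delta_*$, for which

$$(\nu+\delta_*h)K+C=I-S^T.\tag{2.5}$$

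By (2.1) and (2.5), the stencil couples a node to its lower right, right, and upper right neighbors with the weights $-\frac\nu6(2P_h+1,\ 4-2P_h,\ 1)$. It couples a horizontal line to the line below it through $-L$, where $L=M-\frac{\nu h}6K$.

*Example 2.1 (side data).* Fix $0\le k\le N-1$. Let $u(1,\eta_2)=1$ for $kh\le\eta_2<1$, and let $u=0$ on the rest of the boundary. Put $\chi_i=1$ for $k\le i\le N$ and $\chi_i=0$ otherwise. Then $B=\nu se_N^T$, where

$$6s_i=(2P_h+1)\chi_{i-1}+(4-2P_h)\chi_i+\chi_{i+1},\qquad i=1,\dots,N.\tag{2.6}$$

For $k=0$ this gives $s=[1,\dots,1,5/6]^T$.

*Example 2.2 (discontinuous inflow data [13]).* Take $k=0$ above, and in addition let $u(\eta_1,0)=1$ for $\eta_1>1/2$. Then

$$B=e_1(Lg)^T+\nu se_N^T,$$

where $g_i=1$ for $ih>1/2$ and $g_i=0$ otherwise.

## 3. GMRES convergence analysis

### 3.1. The main result and its proof

Let $\hat r_n^{(j)}$ be the $n$th GMRES residual for $T_j$ and $\hat b^{(j)}$. When one block is considered, we omit the index $j$. For $f\in\mathbb R^N$ define

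$$Z_n(f)=[f,Wf,\dots,W^nf],\qquad v_n=[1,-\tau,\dots,(-\tau)^n]^T,$$

and put $Z_n=Z_n(\hat b)$.

If $\rho_l$ is the first nonzero entry of $\hat b=[\rho_1,\dots,\rho_N]^T$, let $R$ be the nonsingular upper triangular Toeplitz matrix with first row $[\rho_l,\dots,\rho_N]$. Define $E$ and $\theta$ by

$$Z_{N-l}^T=[O,R]+E,\qquad\theta=\|R^{-1}E\|,$$

where $O$ is the zero matrix with $l-1$ columns. The matrix $E$ vanishes for $\zeta=0$. In [12] it is called $\zeta_jP_j$.

**Theorem 3.1** (Liesen and Strakoš [11, 12]). *Let $P_h>1$, $\delta>0$, and $b\in\mathbb R^{N^2}$.*

(a) *For every $n$,*

$$\|r_n\|^2\ge\sum_{j=1}^N\|\hat r_n^{(j)}\|^2.$$

(b) *For each block and $0\le n\le N-1$,*

$$\frac{\sigma_{\min}(Z_n)}{\|v_n\|}\le\|\hat r_n\|\le\frac{\|Z_n\|}{\|v_n\|}.\tag{3.1}$$

*If $\hat r_n\ne0$, then $\|\hat r_n\|=\|v_n^TZ_n^+\|^{-1}$.*

(c) *For each block with $\hat b\neq0$, and $n=N-l$,*

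$$\frac{1-\theta}{\|R^{-1}v_n\|}\le\|\hat r_n\|\le\frac{1+\theta}{\|R^{-1}v_n\|},\tag{3.2}$$

*and consequently*

$$(1-\theta)\frac{\sigma_{\min}(R)}{\|v_n\|}\le\|\hat r_n\|\le(1+\theta)\frac{\sqrt{n+1}\,\|\hat b\|}{\|v_n\|}.\tag{3.3}$$

*If $\hat r_n\neq0$, which is automatic for $\theta<1$, then*

$$\|\hat r_n\|=\big\|([O,I]+R^{-1}E)^+R^{-1}v_n\big\|^{-1}.$$

Parts (b) and (c) are two instances of the same observation.

**Lemma 3.2.** *Let $G$ be a real matrix, $a\ne0$, and $\varrho=\min\{\|Gc\|:a^Tc=1\}$. Then*

$$\sigma_{\min}(G)/\|a\|\le\varrho\le\|G\|/\|a\|.$$

*If $\varrho>0$, then $\varrho=\|(G^T)^+a\|^{-1}$.*

*Proof.* By the Cauchy–Schwarz inequality, $a^Tc=1$ implies $\|c\|\ge1/\|a\|$, with equality for $c=a/\|a\|^2$. This gives both bounds.

If $\varrho>0$, then $a$ is orthogonal to the null space of $G$. Hence $a=G^Ty$, where $y=(G^T)^+a$ lies in the range of $G$. The constraint becomes $y^T(Gc)=1$. Thus $\|Gc\|\ge1/\|y\|$, with equality when $Gc=y/\|y\|^2$. ∎

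*Proof of Theorem 3.1.* Part (a) follows by inserting the GMRES polynomial of $A$ and $b$ into (2.4).

Write a polynomial of degree at most $n$ as $p(z)=\sum_{m=0}^nc_m(z/\gamma-\tau)^m$. By (2.3), $p(T)\hat b=Z_nc$, while $p(0)=v_n^Tc$. Therefore

$$\|\hat r_n\|=\min\{\|Z_nc\|:v_n^Tc=1\},\tag{3.4}$$

and (b) is Lemma 3.2.

For (c), put $X=[O,I]+R^{-1}E$, so that $Z_n=X^TR^T$. The substitution $d=R^Tc$ turns (3.4) into

$$\|\hat r_n\|=\min\{\|X^Td\|:(R^{-1}v_n)^Td=1\}.$$

By the triangle inequality, $\|X^Td\|$ differs from $\|d\|$ by at most $\theta\|d\|$. Lemma 3.2 now gives (3.2) and the identity. Finally,

$$\|v_n\|/\|R\|\le\|R^{-1}v_n\|\le\|v_n\|/\sigma_{\min}(R),\qquad\|R\|\le\|R\|_F\le\sqrt{n+1}\,\|\hat b\|.$$

These inequalities yield (3.3), whose lower bound is trivial for $\theta\ge1$. ∎

Part (a) is [12, (3.7)], part (b) contains [12, (3.17), (3.18)], and part (c) contains [12, (3.21)–(3.23)]. Since residual norms do not increase, the lower bounds in (c) also hold at all earlier steps.

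The accompanying estimate of the perturbation is equally short. Expanding $(S^T+\zeta S)^m$ and using $\|S\|\le1$, we see that the row of $E$ belonging to the power $m$ has norm

$$\|(W^m-(S^T)^m)\hat b\|\le\big((1+|\zeta|)^m-1\big)\|\hat b\|.$$

### 3.2. The entries of the blocks

From now on $\delta=\delta_*$. Substituting (2.5) into (2.2) gives

$$\mu_j=\tfrac\nu6(2-\omega_j),\qquad-\gamma_j=h-\tfrac{h+\nu}6(2-\omega_j),\qquad\lambda_j=5\mu_j-\gamma_j.$$

In particular, $Lu_j=|\gamma_j|u_j$ and $\|L\|\le h$. We also recover [12, Lemma 3.2]:

$$\zeta_j=-\epsilon_j,\qquad\tau_j=-(1+5\epsilon_j),\qquad\epsilon_j\equiv\frac{\mu_j}{|\gamma_j|}=\Big(2P_h\frac{4+\omega_j}{2-\omega_j}-1\Big)^{-1}.$$

We will use only the first block, and write $\epsilon=\epsilon_1$. Suppose that $N\ge15$ and $P_h\ge2$, so that $h\le1/16$ and $\nu\le h/4$. From $2-\omega_1\le\pi^2h^2$ we obtain

$$|\gamma_1|\ge0.99h,\qquad N\epsilon\le\frac{\pi^2h}{11.88\,P_h}\le\frac{0.052}{P_h}\le0.026.$$

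Since $e^x-1\le1.02x$ on $[0,0.026]$ and $e^{0.13}<1.14$, it follows that

$$(1+\epsilon)^N-1\le0.054/P_h,\qquad\|v_n\|\le1.14\sqrt{n+1}\quad(n\le N).\tag{3.5}$$

### 3.3. The initial phase for the two examples

To apply (3.1) without computing singular values, we measure how much one entry of a vector dominates the others:

$$D_l(f)=|f_l|-\sum_{i\ne l}|f_i|.$$

The entries preceding $f_l$ need not vanish. Note that $|D_l(f)-D_l(\tilde f)|\le\|f-\tilde f\|_1$.

**Lemma 3.3.** *For $f\in\mathbb R^N$, $1\le l\le N$, and $0\le n\le N-l$,*

$$\sigma_{\min}(Z_n(f))\ge D_l(f)-\big((1+|\zeta|)^n-1\big)\|f\|_1.$$

*Proof.* Write $W^m=\sum_t\zeta^tW_{m,t}$, where $W_{m,t}$ is the sum of the $\binom mt$ products with $t$ factors $S$ and $m-t$ factors $S^T$. Each product maps $e_i$ to $e_{i+m-2t}$ or to zero. Hence the matrix $Q_{it}=[W_{0,t}e_i,\dots,W_{n,t}e_i]$ has orthogonal columns, and $\|Q_{it}\|\le\binom nt$. Now

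$$Z_n(f)=\sum_{i=1}^N\sum_{t=0}^nf_i\zeta^tQ_{it},$$

and $Q_{l0}=[e_l,\dots,e_{l+n}]$ is an isometry. The norms of the terms with $(i,t)\ne(l,0)$ add up to at most $(1+|\zeta|)^n\|f\|_1-|f_l|$. The triangle inequality gives the claim. ∎

**Theorem 3.4.** *Let $\delta=\delta_*$, $N\ge15$, and $P_h\ge2$.*

(a) *For the inflow data of Example 2.2,*

$$\frac{\|r_n\|}{\|b\|}\ge\frac1{4\sqrt{n+1}},\qquad0\le n\le N-1.$$

(b) *For the side data of Example 2.1,*

$$\frac{\|r_n\|}{\|b\|}\ge\frac{0.8\,h^{3/2}}{\sqrt{(n+1)(N+P_h^2/9)}},\qquad0\le n\le N-k-1.$$

*Proof.* By Theorem 3.1(a), it suffices to bound $\|\hat r_n^{(1)}\|$ from below.

(a) Here

$$\hat b^{(1)}=\sqrt{2h}\,\big(\alpha e_1+\nu\sin(h\pi)s\big),\qquad\alpha=|\gamma_1|\sum_ig_i\sin(ih\pi).$$

The numbers $\sin(ih\pi)$, $1\le i\le N$, are symmetric about $ih=1/2$ and have sum $\cot(h\pi/2)$. Since $h\cot(h\pi/2)$ decreases with $h$, and $h\le1/16$,

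$$\alpha\ge0.99\,h\,\frac{\cot(h\pi/2)-1}2\ge0.28.$$

Also $\|\nu\sin(h\pi)s\|_1\le\pi\nu\le0.05$. Lemma 3.3 with $l=1$, together with (3.5), gives

$$\sigma_{\min}(Z_n)\ge\sqrt{2h}\,\big(\alpha-0.05-0.027(\alpha+0.05)\big)\ge0.22\sqrt{2h}.$$

On the other hand,

$$\|b\|\le h\|g\|+\nu\sqrt N\le\sqrt{h/2}+\sqrt h/4\le0.68\sqrt{2h}.$$

The claim follows from (3.1) and (3.5), because $0.22/(1.14\cdot0.68)>1/4$.

(b) For $k=N-1$ only $n=0$ occurs, and the claim is trivial. Let $k\le N-2$ and $l=k+1$. The vector $s$ need not have a dominant entry, but its differences do.

Put $s_0=s_{N+1}=0$ and $d_i=s_i-s_{i-1}$. By (2.6), $6d_N=-1$ and $6d_{N+1}=-5$. All other differences vanish, except

$$\begin{aligned}6(d_{k-1},d_k,d_{k+1})&=(1,\ 4-2P_h,\ 2P_h+1)&&\text{if }k\ge2,\\6(d_1,d_2)&=(5-2P_h,\ 2P_h+1)&&\text{if }k=1,\\6d_1&=6&&\text{if }k=0.\end{aligned}$$

In each case, $P_h\ge2$ implies

$$D_l([d_1,\dots,d_N]^T)\ge\tfrac12,\qquad\sum_{i=1}^{N+1}|d_i|\le P_h.$$

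The matrix $F=(1-\epsilon)I-W_1$ commutes with $T_1$, and $\|F\|\le2$. The vector $f=Fs$ has the entries $f_i=d_i+\epsilon d_{i+1}$. Hence $D_l(f)\ge\frac12-\epsilon P_h$ and $\|f\|_1\le(1+\epsilon)P_h$. Lemma 3.3 and (3.5) give

$$\sigma_{\min}(Z_n(f))\ge\tfrac12-\big((1+\epsilon)^{n+1}-1\big)P_h\ge0.44.$$

Applying (3.1) to the right-hand side $f$, we find for every $p\in\pi_n$ that

$$2\|p(T_1)s\|\ge\|p(T_1)f\|\ge\frac{0.44}{1.14\sqrt{n+1}}.$$

Since $\hat b^{(1)}=\nu\sqrt{2h}\sin(h\pi)s$ and $\sin(h\pi)\ge3h$, this yields

$$\|\hat r_n^{(1)}\|\ge0.8\,\nu h^{3/2}/\sqrt{n+1}.$$

Finally, $|s_i|\le1$ for $i\ne k$, and $|s_k|\le P_h/3$ if $k\ge1$. Thus $\|b\|^2\le\nu^2(N+P_h^2/9)$, which completes the proof. ∎

The range in (b) is the number of slow steps, $N-k-1$, observed in [12]. For $k=7$ the proof selects $l=8$, the index identified numerically in [12] as the first significant entry. The bound in (b) uses only one block and is not claimed to be sharp. It shows that, for fixed $P_h$, the relative residual stays above a constant multiple of $N^{-5/2}$ throughout these steps.

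## 4. Concluding discussion

The initial-phase results of [12] follow from the constrained minimum (3.4), used once in the coefficients $c$ and once in the coordinates $R^Tc$. The proof of Theorem 3.1(b) uses no property of $W$. The Toeplitz structure enters only through the choice of $R$ and the estimates of the perturbation.

We have not treated the acceleration after the initial phase. It is left open in [12, section 3.4] and is posed as Problem 2.14 in [1]. Theorem 3.1(a) cannot describe it, since its right-hand side vanishes by step $N$.
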